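# Optimal Error Exponents for Unit Root Testing in the Integer-Valued ARCH Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the Type-II error of a unit root test can vanish in the Poisson INARCH(1) model with conditional mean $\beta+\alpha X_{t-1}$ and a fixed starting value. The significance level is fixed, and the alternatives $\alpha_n$ are bounded away from zero with $n(1-\alpha_n)\to\infty$. For fixed $\alpha\in(0,1)$, the conditional least squares test of Barreto-Souza and Chan has error at least $e^{-K\sqrt n}$. The smallest possible error is $e^{-(C+o(1))n^2}$, with explicit $C$, when $\beta$ is known. It is $e^{-(\beta+o(1))n}$ when the level must hold uniformly over all positive intercepts. Under this uniformity requirement we find the optimal exponent, constant included, over the whole range of alternatives. For $n(1-\alpha_n)=n^s$ with $0<s<1/2$, it equals the known-intercept exponent with $\beta$ replaced by $\min(\beta,1/2-s)$. A single test attains the bound in every regime.

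**Keywords:** Branching process with immigration; Count time series; Hodges–Lehmann efficiency; Large deviations; Nuisance parameter.

## 1 Introduction

Unit root tests are usually compared along alternatives at distance of order $1/n$ from the null hypothesis, following Chan and Wei (1987), Phillips (1987) and Elliott et al. (1996). Barreto-Souza and Chan (2024) brought this approach to the first-order integer-valued ARCH (INARCH) process

$$X_t\mid X_0,\dots,X_{t-1}\sim\text{Poisson}(\beta+\alpha X_{t-1}),\qquad t\ge1.\tag{1}$$

They obtained a Cox–Ingersoll–Ross limit and proposed to test $\alpha=1$ against $\alpha<1$ with the conditional least squares (CLS) estimator. Their power study lets $n$ grow with $\alpha$ fixed. Their theory treats $\beta$ as known, while their application estimates it and then holds it fixed. This raises two questions. How fast can the power of any test tend to one? What is lost by not knowing $\beta$?

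Process (1) is a Galton–Watson process with immigration, and estimation of its intercept at $\alpha=1$ is well understood. Wei and Winnicki (1989, 1990) proved consistency of a weighted estimator, with rate $\sqrt{\log n}$ for $\beta>1/2$. Lu (2026) obtained the rates $\log n$ for $\beta=1/2$ and $n^{1/2-\beta}$ for $\beta<1/2$. The last rate reflects the number of returns to zero, studied by Pakes (1971). Anne et al. (2026) derived least squares limits with an unknown intercept under local and mildly integrated alternatives. Lu and Ispány (2026) studied a unit root test with estimated nuisance parameters in a related model. These works concern limit distributions.

Comparing tests by their Type-II error exponents at a fixed level goes back to Hodges and Lehmann (1956) and to Stein's lemma (Chernoff, 1956). Gapeev and Küchler (2008) and Zhao and Liu (2011) found error exponents for Ornstein–Uhlenbeck and squared radial Ornstein–Uhlenbeck diffusions. Kammerer and Stummer (2020) bounded testing errors between two given Poisson branching processes with immigration. These results are for pairs of simple hypotheses. We know of no earlier result on the optimal exponent for the composite hypothesis $\{\alpha=1,\ \beta>0\}$.

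Our main contribution is to find that exponent. Write $\gamma_n=n(1-\alpha_n)\to\infty$. Let $a(b)$ be the limiting null quantile of $n^{-2}\sum_{t<n}X_t$ at the chosen level, when the intercept is $b$. Up to a factor $1+o(1)$, the largest possible value of $-\log(\text{Type-II error})$ is as follows.

| Alternative | $\beta$ known | $\beta$ unknown, uniform level |
|---|---|---|
| $\gamma_n^2=o(\log n)$ | $\frac12\gamma_n^2a(\beta)$ | $\frac12\gamma_n^2a(\beta)$ |
| $\log n\ll\gamma_n^2=n^{o(1)}$ | $\frac12\gamma_n^2a(\beta)$ | $\frac12\gamma_n^2a(\beta\wedge\frac12)$ |
| $\gamma_n=n^s,\ 0<s<\frac12$ | $\frac12\gamma_n^2a(\beta)$ | $\frac12\gamma_n^2a(\beta\wedge(\frac12-s))$ |
| $\gamma_n=n^s,\ \frac12<s<1$ | $\frac12\gamma_n^2a(\beta)$ | $\beta n$ |
| $\alpha\in(0,1)$ fixed | $(\alpha-1-\log\alpha)a(\beta)n^2$ | $\beta n$ |

The transition zones $\gamma_n^2\asymp\log n$ and $\gamma_n=n^{1/2+o(1)}$ are also resolved. Although $\beta$ is consistently estimable, not knowing it can change the constant and even the order of the exponent. Still, at fixed $\alpha$, the best test that does not know $\beta$ improves on the CLS test that does, whose exponent is $O(\sqrt n)$.

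Section 2 sets up the problem and solves it for known $\beta$. Section 3 treats the CLS test. Section 4 proves the lower bound on the error for unknown $\beta$, and Section 5 constructs a test attaining it. Section 6 discusses the scope of the results.

## 2 Model and the Known-Intercept Bound

Fix $X_0=\kappa\in\mathbb N$ and a level $\zeta\in(0,1)$. Let $P_{\alpha,\beta}$ be the law of (1). All likelihood ratios refer to the sample $X_1,\dots,X_n$.

**Definition 2.1.** A test $\varphi=(\varphi_n)$ consists of rejection probabilities $\varphi_n(X_1,\dots,X_n)\in[0,1]$. It has *level $\zeta$ at $\beta$* if $\limsup_n E_{1,\beta}\varphi_n\le\zeta$. It has *uniform level $\zeta$* if $\limsup_n\sup_{b>0}E_{1,b}\varphi_n\le\zeta$. Its *exponent* at $(\alpha_n,\beta)$ is
$$\mathcal E_n(\varphi)=-\log E_{\alpha_n,\beta}(1-\varphi_n).$$

Throughout, $\beta>0$ is fixed and

$$\inf_n\alpha_n>0,\qquad \alpha_n<1,\qquad\gamma_n=n(1-\alpha_n)\to\infty.\tag{A}$$

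Put
$$u_n=-\log\alpha_n,\qquad H_n=\alpha_n-1-\log\alpha_n,\qquad G_n=n^2H_n,\qquad S_n=\sum_{t=0}^{n-1}X_t.$$
Under (A), $G_n\asymp\gamma_n^2$ and $nu_n=O(\sqrt{G_n})$. If $\alpha_n\to1$, then $G_n\sim\gamma_n^2/2$. We write $h(y,\lambda)=y\log(y/\lambda)-y+\lambda$. The letter $K$ denotes constants that do not depend on $n$.

In the branching representation of (1), each individual has a Poisson$(\alpha)$ number of children, and a Poisson$(\beta)$ number of immigrants arrives at each step. Adding immigrants gives a coupling in which the path increases with the intercept. When $\alpha=1$, the probability $\pi_k$ that one individual has descendants in generation $k$ satisfies $\pi_0=1$ and $\pi_{k+1}=1-e^{-\pi_k}\le\pi_k/(1+\pi_k/2)$. Hence

$$\pi_k\le 2/(k+2).\tag{2}$$

We use two published facts.

**(F1)** Under $P_{1,b}$, the process $X_{\lfloor nt\rfloor}/n$ converges weakly to the solution of $d\mathcal X=b\,dt+\sqrt{\mathcal X}\,dB$ with $\mathcal X(0)=0$ (Wei and Winnicki, 1989, Theorem 2.1). Thus $S_n/n^2\Rightarrow A_b=\int_0^1\mathcal X(t)\,dt$. By Revuz and Yor (1999, Chapter XI, §1),
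$$Ee^{-\theta A_b}=\big(\cosh\sqrt{\theta/2}\big)^{-2b}.$$

**(F2)** Let $I_n=\sum_{t=0}^{n-1}(1+X_t)^{-1}$. If $b>1/2$, then under $P_{1,b}$ we have $X_t\to\infty$ almost surely and $I_n/\log n\to1/(b-1/2)$ in probability (Wei and Winnicki, 1989, Corollary 2.11; 1990, Lemma 2.4).

Let $a(b)$ be the $\zeta$-quantile of $A_b$. The product formula for $\cosh$ represents $A_b$ as a series, with fixed positive weights, of independent gamma variables of shape $2b$. So its distribution function is continuous and strictly increasing on $(0,\infty)$, and $a$ is continuous and strictly increasing.

As $b\to0$, we have $Ee^{-\theta A_b/b^2}\to e^{-\sqrt{2\theta}}$. This is the Laplace transform of $N^{-2}$ for a standard normal $N$. Therefore

$$a(b)\sim b^2/z^2\quad(b\to0),\qquad\text{where }P(|N|>z)=\zeta.\tag{3}$$

We set $a(0)=0$. The first lemma shows that $n^2a(b)$ remains the right quantile when the intercept tends to zero with $n$.

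**Lemma 2.2.** *Let $b_n$ be bounded with $nb_n\to\infty$. Then $P_{1,b_n}(S_n\le xn^2a(b_n))$ has upper limit less than $\zeta$ if $0<x<1$, and lower limit greater than $\zeta$ if $x>1$.*

*Proof.* Passing to a subsequence, assume $b_n\to b$. If $b>0$, the claim follows from (F1) and the coupling. If $b=0$, then by (3) it suffices to show that $S_n/(nb_n)^2\Rightarrow N^{-2}$.

Let $Y_k$ be the number of individuals in generations $0,\dots,k-1$ of a critical family with one ancestor, for $1\le k\le\infty$. Put $v=\theta/(nb_n)^2$ and $g_k=1-Ee^{-vY_k}$. Then
$$E_{1,b_n}e^{-vS_n}=(1-g_n)^\kappa\exp\Big(-b_n\sum_{k=1}^{n-1}g_k\Big).$$
The equation $1-g_\infty=e^{-v-g_\infty}$ gives $g_\infty\sim\sqrt{2v}$. Hence $g_\infty\to0$ and $nb_ng_\infty\to\sqrt{2\theta}$. Also $0\le g_\infty-g_k\le g_\infty\wedge\pi_k$, so (2) yields
$$b_n\sum_{k=1}^{n-1}(g_\infty-g_k)=O\big(b_n\log(1/b_n)\big)\to0.$$
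The Laplace transform therefore tends to $e^{-\sqrt{2\theta}}$. ∎

The next lemma compares the alternative with unit root laws in both directions.

**Lemma 2.3.** *Under (A), for every $s\ge0$ and every event $B$ determined by the sample,*

$$\frac{dP_{\alpha_n,\beta}}{dP_{1,\beta}}\ge e^{-H_nS_n-u_nX_n},\tag{4}$$

$$P_{\alpha_n,\beta}(\{S_n\ge s\}\cap B)\le e^{-H_ns+K\sqrt{G_n}}\,P_{1,\beta/\alpha_n}(B),\tag{5}$$

*where $K$ does not depend on $s$ or $B$.*

*Proof.* We have $(\beta+\alpha_nx)/(\beta+x)\ge\alpha_n$. So the logarithm of the left side of (4) is at least $-u_n(S_n+X_n-\kappa)+(1-\alpha_n)S_n$, which proves (4).

The conditional mean under $P_{\alpha_n,\beta}$ is exactly $\alpha_n$ times that under $P_{1,\beta/\alpha_n}$. Hence
$$\frac{dP_{\alpha_n,\beta}}{dP_{1,\beta/\alpha_n}}=\exp\{-H_nS_n-u_n(X_n-\kappa)+\beta\gamma_n/\alpha_n\},$$
which proves (5). ∎

Write $\Lambda_n(b)=\log(dP_{1,b}/dP_{1,\beta})$. The following bound is the change of measure argument of Stein's lemma, with a null intercept that we are free to choose.

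**Proposition 2.4.** *Assume (A). Let $b_n\in(0,\beta]$ and $D_n\ge0$ satisfy $nb_n\to\infty$ and $W_n:=G_na(b_n)+D_n\to\infty$. Suppose that $\Lambda_n(b_n)\le D_n+o_p(W_n)$ under $P_{1,b_n}$. If $\limsup E_{1,b_n}\varphi_n\le\zeta$, then $\mathcal E_n(\varphi)\le(1+o(1))W_n$.*

*Proof.* By (4),
$$E_{\alpha_n,\beta}(1-\varphi_n)\ge E_{1,b_n}\big[(1-\varphi_n)e^{-H_nS_n-u_nX_n-\Lambda_n(b_n)}\big].$$
By (3),
$$E_{1,b_n}(u_nX_n)=u_n(\kappa+nb_n)=O(b_n\sqrt{G_n})=O(\sqrt{W_n}).$$
Fix $\varepsilon>0$. Lemma 2.2 and the level condition give
$$\liminf E_{1,b_n}\big[(1-\varphi_n)\mathbf 1\{S_n\le(1+\varepsilon)n^2a(b_n)\}\big]>0.$$
On the event in the indicator, apart from a set of vanishing probability, the exponential above is at least $e^{-(1+2\varepsilon)W_n}$. Since $W_n\to\infty$ and $\varepsilon$ is arbitrary, the claim follows. ∎

**Theorem 2.5.** *Assume (A). Every test of level $\zeta$ at $\beta$ satisfies $\mathcal E_n(\varphi)\le(1+o(1))G_na(\beta)$. The test that rejects when $S_n<n^2a(\beta)$ has level $\zeta$ at $\beta$ and attains this bound.*

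*Proof.* For the bound, apply Proposition 2.4 with $b_n=\beta$ and $D_n=0$. The level of the stated test follows from (F1). Its exponent follows from (5), with $B$ the whole sample space. ∎

## 3 Conditional Least Squares

The test of Barreto-Souza and Chan (2024) rejects when $n(\widehat\alpha_n-1)<q$, where $q$ is a fixed critical value and
$$\widehat\alpha_n=\sum_{t=2}^nX_{t-1}(X_t-\beta)\Big/\sum_{t=2}^nX_{t-1}^2.$$
One burst of height of order $\sqrt n$ at the end of the sample makes this test accept. That a single excursion can produce slower than exponential decay is known for unbounded additive functionals (Nickelsen and Touchette, 2018; Bazhba et al., 2022).

**Proposition 3.1.** *Fix $\alpha\in(0,1)$ and $q\in\mathbb R$. For all large $n$,*
$$P_{\alpha,\beta}\big(n(\widehat\alpha_n-1)\ge q\big)\ge e^{-K\sqrt n}.$$
*Any test that accepts whenever the maximum likelihood estimate of $\alpha$ (with $\beta$ known) exceeds one has Type-II error at least $e^{-Kn}$ for all large $n$.*

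*Proof.* Let $Q_m=\sum_{t=2}^mX_{t-1}(X_t-\beta-\frac32X_{t-1})$. If $Q_n>0$, then $\widehat\alpha_n>3/2$, and the CLS test accepts once $n>2|q|$.

Since $\sup_tEX_t^2<\infty$, we have $E|Q_m|\le Kn$ for $m\le n$. Jensen's inequality gives $P(X_m=0)\ge e^{-\beta-\alpha EX_{m-1}}$, which is bounded away from zero. So there is $M>0$ such that the event $\{X_m=0,\ Q_m\ge-Mn\}$ has probability bounded away from zero for $2\le m\le n$.

Let $j$ be the least integer with $4^j\ge12Mn$, and take $m=n-j-1$. On this event, continue the path by $X_{m+1+i}=2^i$ for $0\le i\le j$. Then, for large $n$,
$$Q_n-Q_m=(4^j-1)/6-\beta(2^j-1)>Mn.$$
A Poisson$(\lambda)$ variable equals $y\ge1$ with probability at least $e^{-\lambda}(\lambda/y)^y$. So the step to $2^i$ has probability at least $e^{-K2^i}$. As $2^j=O(\sqrt n)$, the first claim follows.

For the second claim, replace $Q_m$ by the score at one,
$$\sum_{t=1}^m\frac{X_{t-1}(X_t-\beta-X_{t-1})}{\beta+X_{t-1}},$$
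and take the least $j$ with $2^j\ge2Mn$. The burst adds at least $2^j-1-2\beta j>Mn$ to the score, making it positive. By concavity of the log-likelihood, the estimate exceeds one. ∎

## 4 Lower Bound with Unknown Intercept

When $\beta$ is unknown, a path from the alternative can be mistaken for a unit root path with a smaller intercept $b$. Such a path needs a smaller total count, which lowers the cost $G_na(b)$. It must also behave differently at low counts, at the cost $\Lambda_n(b)$. We now evaluate this second cost, starting with the number of zeros $Z_n=\sum_{t=0}^{n-1}\mathbf 1\{X_t=0\}\le I_n$.

**Lemma 4.1.** *Let $b_n>0$, $b_n\to b_\infty\in[0,1/2)$ and $m_n=n^{1-2b_n}$. Under $P_{1,b_n}$ the following hold.*

*(a) If $b_\infty>0$, then $EI_n=O(m_n)$, and $P(Z_n<k_n)\to0$ whenever $k_n=o(m_n)$.*

*(b) If $b_\infty=0$, then $Z_n/m_n\to1$ in probability and $E(I_n-Z_n)=o(m_n)$.*

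*Proof.* Write $b=b_n$. For $w\in(0,1]$, put $w_0=w$ and $w_{k+1}=1-e^{-w_k}$. For any starting value, iterated conditioning gives
$$E(1-w)^{X_t}=(1-w_t)^{X_0}\exp\Big(-b\sum_{k<t}w_k\Big).$$
Since $w_{k+1}\ge w_ke^{-w_k/2}$, the exponential is at most $(w_t/w)^{2b}$. Also $w_t\le\pi_t$, with equality when $w=1$. Using (2), we get

$$E(1-w)^{X_t}\le\Big(\frac{2}{(t+2)w}\Big)^{2b},\qquad P(X_t=0)\ge(1-\pi_t)^{X_0}(t+1)^{-2b}.\tag{6}$$

Integrate the first bound over $w\in(0,1)$, and sum both bounds over $t$. This gives

$$\Big(1-\frac{K\log n}{n}\Big)m_n\le EZ_n\le EI_n\le\frac{4^b}{(1-2b)^2}\,m_n.\tag{7}$$

(a) The first claim is contained in (7). For the second, start the chain at zero and let $\tau$ be its return time. Decomposing according to the last zero up to time $t$, and using (6),
$$1=\sum_{j=0}^tP(X_j=0\mid X_0=0)P(\tau>t-j)\ge(t+1)^{1-2b}P(\tau>t).$$
Thus the chain, which is irreducible, is recurrent, and $E(\tau\wedge n)\le n^{2b}/(2b)$. By Markov's inequality, $\lfloor k_n\rfloor$ returns take total time at least $n/2$ with probability $O(k_n/m_n)$. The time to reach zero from $\kappa$ is tight, by coupling with a fixed intercept in $(b_\infty,1/2)$. This proves (a).

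(b) By (7), both $EZ_n$ and $EI_n$ equal $(1+o(1))m_n$. The Markov property and the first bound in (6), with $w=1$, give
$$EZ_n^2\le2\cdot16^b\sum_{i+j<n}\{(i+2)(j+2)\}^{-2b}\le2\cdot16^b\,\frac{\Gamma(1-2b)^2}{\Gamma(3-4b)}(n+1)^{2-4b}.$$
The last expression is $(1+o(1))m_n^2$, so Chebyshev's inequality completes the proof. ∎

For $1/2<b\le\beta$, define
$$d(b)=\frac{(\beta-b)^2}{2b-1}.$$

**Lemma 4.2.** *Under $P_{1,b}$, or under $P_{1,b_n}$ in (c), the following hold.*

*(a) If $1/2<b<\beta$, then $\Lambda_n(b)/\log n\to d(b)$ in probability.*

*(b) If $0<b<\beta\wedge\frac12$, then $\Lambda_n(b)^+=O_p(n^{1-2b})$.*

*(c) If $0<b_n\to0$, then $\Lambda_n(b_n)\le(\beta+o_p(1))n^{1-2b_n}$.*

*Proof.* We have $\Lambda_n(b)=\sum_{t=1}^n\ell_t$, where
$$\ell_t=X_t\log\frac{b+X_{t-1}}{\beta+X_{t-1}}+\beta-b.$$
Given $X_{t-1}=x$, the mean of $\ell_t$ is $h(b+x,\beta+x)$ and its variance is at most $(\beta-b)^2/(b+x)$.

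For (a), note that $(1+x)h(b+x,\beta+x)\to(\beta-b)^2/2$ as $x\to\infty$. By (F2), the conditional means sum to $(d(b)+o_p(1))\log n$. The conditional variances sum to $O_p(\log n)$, so the martingale part is $O_p(\sqrt{\log n})$.

For (b) and (c), let $\Lambda'$ be the sum of those $\ell_t$ with $X_{t-1}\ge1$. Each remaining term is at most $\beta$, so $\Lambda_n\le\beta Z_n+\Lambda'$. For $x\ge1$,
$$h(b+x,\beta+x)\le\frac{(\beta-b)^2}{\beta+x}\le\frac{2\beta^2}{1+x}.$$
Moreover $Ee^{-\Lambda'}=1$, so the negative part of $\Lambda'$ has mean at most one. Hence $E(\Lambda')^+\le1+2\beta^2E(I_n-Z_n)$. Both claims now follow from Lemma 4.1. ∎

To state the optimal exponent, assume that

$$\frac{\log G_n}{\log n}\to r\in[0,2],\qquad\frac{G_n}{\log n}\to c\in[0,\infty].\tag{B}$$

This loses no generality. Under (A), every subsequence has a further subsequence satisfying (B), and all our proofs apply along subsequences. Define $V_n$ in three exhaustive cases:

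$$V_n=\begin{cases}\displaystyle\min_{1/2<b\le\beta}\{G_na(b)+d(b)\log n\},&\text{(I) }\ \beta>\tfrac12\text{ and }c<\infty,\\[3mm] G_n\,a\big(\beta\wedge\tfrac{1-r}2\big),&\text{(II) }\ r<1,\text{ and }\beta\le\tfrac12\text{ or }c=\infty,\\[2mm] \displaystyle\min_{b\ge0}\{G_nb^2/z^2+\beta n^{1-2b}\},&\text{(III) }\ r\ge1.\end{cases}$$

**Remark 4.3.** In case (I), $V_n/G_n$ tends to $\min_{1/2<b\le\beta}\{a(b)+d(b)/c\}$ if $c>0$, and to $a(\beta)$ if $c=0$.

In case (III), inserting an arbitrarily small fixed $b>0$ shows that $V_n=o(G_n)$. So the minimizer $b_n^*$ tends to zero, and $V_n=n^{1-o(1)}$. The substitution $w=2b\log n$ gives
$$\frac{V_n}{n}=\min_{w\ge0}\Big\{\frac{G_n}{n\log^2n}\,\frac{w^2}{4z^2}+\beta e^{-w}\Big\}.$$
Hence $V_n\sim\beta n$ if and only if $\gamma_n/(\sqrt n\log n)\to\infty$.

**Theorem 4.4.** *Assume (A) and (B). Every test of uniform level $\zeta$ satisfies*
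$$E_{\alpha_n,\beta}(1-\varphi_n)\ge\exp\{-(1+o(1))V_n\}.$$

*Proof.* We apply Proposition 2.4 and verify its hypothesis with Lemma 4.2.

*Case (I).* Take any fixed $b\in(1/2,\beta]$ and $D_n=d(b)\log n$. Optimizing over $b$ gives the claim, by Remark 4.3.

*Case (II).* Take $D_n=0$. If $\beta\le(1-r)/2$, use $b=\beta$. Otherwise choose a fixed $b$ as follows.

- If $r>0$, take $b\in(\frac{1-r}2,\beta\wedge\frac12)$. Then $\Lambda_n(b)^+=O_p(n^{1-2b})=o_p(G_n)$.
- If $r=0$, then $\beta>1/2$ and $c=\infty$. Take $b\in(\frac12,\beta)$. Then $\Lambda_n(b)=O_p(\log n)=o_p(G_n)$.

In both situations $\limsup\mathcal E_n(\varphi)/G_n\le a(b)$. Now let $b\downarrow(1-r)/2$.

*Case (III).* Take $b_n=\max(b_n^*,n^{-3/4})$ and $D_n=\beta n^{1-2b_n}$. Since $G_nn^{-3/2}=O(\sqrt n)=o(V_n)$, relation (3) gives $G_na(b_n)+D_n\sim V_n$. ∎

## 5 An Optimal Unit Root Test

The test compares $S_n$ with its null quantile for every intercept in a confidence set, in the manner of Berger and Boos (1994). The set must contain a false, smaller intercept as rarely as Lemma 4.2 allows. We build it from the counts that follow a zero when $b<1/2$, and from a version of $I_n$ otherwise.

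For $0<\eta\le1/10$, put
$$T_n=\sum_{t=1}^nX_t\mathbf 1\{X_{t-1}=0\},\qquad I_n^\eta=\sum_{t=0}^{n-1}\frac1{\eta^{-2}+X_t},\qquad k_n(b)=(1-\eta)n^{1-2b(1+\eta)}.$$
Define the events
$$B_n^\eta(b)=\begin{cases}\{Z_n\ge k_n(b),\ T_n\le(b+\eta)Z_n\},&0<b\le\frac12-\eta,\\[1mm] \{I_n^\eta\ge(\log n)/(b+3\eta-\frac12)\},&\frac12-\eta<b\le1/\eta,\\[1mm] \text{the whole sample space},&b>1/\eta.\end{cases}$$
Within each of these three ranges, the event increases with $b$.

**Lemma 5.1.** *Fix $\eta$.*

*(a) We have $\sup_{b>0}P_{1,b}(B_n^\eta(b)^c)\to0$.*

*(b) Let $b$ lie in the first range, with $b+\eta<\beta$. For all $\alpha\in(0,1]$ and $\beta'\ge\beta$,*
$$P_{\alpha,\beta'}(B_n^\eta(b))\le e^{-k_n(b)h(b+\eta,\beta)}.$$

*(c) Fix $b$ in the second range, with $b+3\eta<\beta$. For all large $n$ and all $\beta'\ge\beta$,*
$$P_{1,\beta'}(B_n^\eta(b))\le n^{-d(b+3\eta)+K_0\eta},$$
*where $K_0$ depends only on $\beta$.*

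*Proof.* Under $P_{\alpha,\beta'}$, the process $\exp\{vT_n-\beta'(e^v-1)Z_n\}$ is a martingale with mean one. Taking $e^v=y/\beta'$ gives

$$P_{\alpha,\beta'}(Z_n\ge k,\ T_n\le yZ_n)\le e^{-kh(y,\beta')},\qquad 0<y<\beta'.\tag{8}$$

For $y>\beta'$, the same bound holds with the condition $T_n\ge yZ_n$. Since $h(y,\beta')$ increases with $\beta'>y$, (8) proves (b).

For (a), it suffices to consider a convergent sequence $b_n\to b$ lying in one of the first two ranges.

In the first range, $k_n(b_n)\le(1-\eta)n^{1-2b_n}$, and $k_n(b_n)=o(n^{1-2b_n})$ if $b>0$. So Lemma 4.1 gives $P_{1,b_n}(Z_n<k_n(b_n))\to0$. Also $k_n(b_n)\ge(1-\eta)n^\eta$ and $h(b_n+\eta,b_n)\ge\eta^2$. The upper-tail version of (8) therefore handles the condition on $T_n$.

In the second range, couple with the larger intercept $b+2\eta>1/2$, which can only decrease $I_n^\eta$. Under that intercept, (F2) gives $I_n^\eta/\log n\to1/(b+2\eta-\frac12)$ in probability. This limit exceeds $1/(b+3\eta-\frac12)$, which proves (a).

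For (c), the coupling lets us assume $\beta'=\beta$. Put
$$\bar b=b+3\eta,\qquad p=\beta-\bar b,\qquad\nu=p(\beta-\tfrac12)-\tfrac12p^2,\qquad f(x)=(\eta^{-2}+x)^{-p}.$$
Let $y=\eta^{-2}+x$. Using $v\ge1-e^{-v}$ and substituting $w=1-e^{-v}$,
$$\begin{aligned}E_{1,\beta}[f(X_t)\mid X_{t-1}=x]&=\frac1{\Gamma(p)}\int_0^\infty v^{p-1}e^{-v\eta^{-2}-(\beta+x)(1-e^{-v})}\,dv\\&\le\frac1{\Gamma(p)}\int_0^1\{-\log(1-w)\}^{p-1}e^{-(y+\beta-1)w}\,dw\\&=y^{-p}\{1-\nu/y+O(y^{-2})\}.\end{aligned}$$
The last step uses the expansion $\{-\log(1-w)\}^{p-1}=w^{p-1}\{1+(p-1)w/2+O(w^2)\}$ on $(0,\frac12]$. The rest of the integral is exponentially small in $y$. Both error bounds are uniform in $p\in(0,\beta)$.

Since $1/y\le\eta^2$, the process $f(X_t)\exp\{(\nu-K_1\eta^2)I_t^\eta\}$ is a supermartingale for some $K_1$ depending only on $\beta$. Its initial value is at most one. Therefore
$$P_{1,\beta}\big(B_n^\eta(b),\ X_n\le n^{1+\eta}\big)\le(\eta^{-2}+n^{1+\eta})^p\,n^{-(\nu-K_1\eta^2)/(\bar b-1/2)}.$$
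(If $\nu\le K_1\eta^2$, the right side exceeds one and the bound is trivial.) Now $p-\nu/(\bar b-\frac12)=-d(\bar b)$ and $\bar b-\frac12>2\eta$. So the right side is $O(n^{-d(\bar b)+(\beta+K_1/2)\eta})$.

Finally, $E_{1,\beta}[X_t^j\mid X_{t-1}=x]\le x^j+C_j(1+x^{j-1})$ for each integer $j\ge1$ and some constant $C_j$. Induction on $j$ gives $E_{1,\beta}X_n^j=O(n^j)$. Thus $P_{1,\beta}(X_n>n^{1+\eta})$ decays faster than any power of $n$, and (c) follows. ∎

By Lemma 5.1(a), we can choose integers $J_n\to\infty$ so slowly that
$$\varepsilon_n=\sum_{j=10}^{J_n}\sup_{b>0}P_{1,b}\big(B_n^{1/j}(b)^c\big)$$
tends to zero and is always less than $\zeta$. The sum is empty when $J_n<10$. Define the confidence set
$$\mathcal C_n=\{b>0:\ B_n^{1/j}(b)\text{ occurs for all }10\le j\le J_n\}.$$
Let $s_n(b)$ be the largest integer $s$ with $P_{1,b}(S_n<s)\le\zeta-\varepsilon_n$, and set $s_n(0)=0$. The test $\varphi^*$ is the following rule.

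- Reject the unit root if $S_n<s_n(b)$ for every $b\in\mathcal C_n$.

This rule depends on neither $\beta$ nor $\alpha_n$.

**Theorem 5.2.** *For every $n$, $\sup_{b>0}E_{1,b}\varphi_n^*\le\zeta$. For every $\beta>0$ and every sequence satisfying (A) and (B),*
$$E_{\alpha_n,\beta}(1-\varphi_n^*)=\exp\{-(1+o(1))V_n\}.$$

*Proof.* Under $P_{1,b}$, rejection requires $b\notin\mathcal C_n$ or $S_n<s_n(b)$. These events have probabilities at most $\varepsilon_n$ and $\zeta-\varepsilon_n$, which proves the first claim. By Theorem 4.4, it remains to show that $\liminf\mathcal E_n(\varphi^*)/V_n\ge1$.

Fix a small $\eta=1/j$. For large $n$, acceptance implies that $\{S_n\ge s_n(b)\}\cap B_n^\eta(b)$ occurs for some $b>0$. Let $R_n(b',b'')$ be minus the logarithm of the $P_{\alpha_n,\beta}$-probability that this happens for some $b\in(b',b'']$. We partition $(0,\infty)$ and bound $R_n$ on each piece.

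The coupling shows that $s_n$ is nondecreasing. By Lemma 2.2, $s_n(b)\ge(1-o(1))n^2a(b)$ uniformly over $(\log n)^{-2}\le b\le\beta$. Hence (5) gives, for fixed $b'\in(0,\beta]$,

$$R_n(b',\infty)\ge(1-o(1))G_na(b').\tag{9}$$

If $(b',b'']$ lies within one range, the union over this interval is contained in $\{S_n\ge s_n(b')\}\cap B_n^\eta(b'')$. So (5) also gives

$$R_n(b',b'')\ge H_ns_n(b')-K\sqrt{G_n}-\log P_{1,\beta/\alpha_n}(B_n^\eta(b'')).\tag{10}$$

If $b''$ lies in the first range and $b''+\eta<\beta$, Lemma 5.1(b) directly gives

$$R_n(0,b'')\ge k_n(b'')\,h(b''+\eta,\beta).\tag{11}$$

*Case (I).* Here $G_n=O(\log n)$. By (11), $R_n(0,\frac12-\eta)$ grows at least like $n^\eta$, so this piece is negligible. By (9), $R_n(\beta-4\eta,\infty)\ge(1-o(1))G_na(\beta-4\eta)$.

Divide $(\frac12-\eta,\beta-4\eta]$ into finitely many intervals $(b',b'']$ of length at most $\eta$. For each, put $\bar b=b''+3\eta\in(\frac12,\beta)$. Then (10) and Lemma 5.1(c) give
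$$R_n(b',b'')\ge(1-o(1))G_na(\bar b-4\eta)+\{d(\bar b)-K_0\eta\}^+\log n.$$
Let $\omega(\eta)$ be the modulus of continuity of $a$ on $[0,\beta]$ at distance $4\eta$. If $c>0$, a union bound yields
$$\liminf\frac{\mathcal E_n(\varphi^*)}{G_n}\ge\min_{1/2<b\le\beta}\Big\{a(b)+\frac{d(b)}c\Big\}-\omega(\eta)-\frac{K_0\eta}c.$$
If $c=0$, the pieces with $d(\bar b)>K_0\eta$ are negligible, and the others have $\bar b\ge\beta-\sqrt{2\beta K_0\eta}$. The lower limit is then at least $a(\beta-4\eta-\sqrt{2\beta K_0\eta})$. In either situation, let $\eta\to0$ and use Remark 4.3.

*Case (II).* Put $b_1=(\beta\wedge\frac{1-r}2)-2\eta$. Then $k_n(b_1)\ge(1-\eta)n^{r+3\eta}$, so (11) gives $R_n(0,b_1)/G_n\to\infty$. Together with (9), this yields $\liminf\mathcal E_n(\varphi^*)/G_n\ge a(b_1)$. Let $\eta\to0$.

*Case (III).* Since $V_n=o(G_n)$, (9) shows that the piece $(\eta,\infty)$ is negligible. Cut $(0,\eta]$ at the multiples of $(\log n)^{-2}$. On the resulting intervals $(b',b'']$, we have $k_n(b'')\ge(1-o(1))k_n(b')$ uniformly.

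If $b'>0$, then $G_na(b')$ is at least a constant times $G_n/\log^4n$, by (3). As $G_n\ge n^{1-o(1)}$, this dominates the term $K\sqrt{G_n}$ in (10). Apply (10) and Lemma 5.1(b) when $b'>0$, and (11) when $b'=0$. Uniformly over the intervals,
$$R_n(b',b'')\ge(1-o(1))\big\{G_na(b')+(1-\eta)h(2\eta,\beta)\,n^{1-2b'(1+\eta)}\big\}.$$
Compare the expression in braces with the objective defining $V_n$, evaluated at $b=(1+\eta)b'$. This shows that it is at least $\rho(\eta)V_n$, where
$$\rho(\eta)=\min\Big\{\inf_{0<b\le\eta}\frac{z^2a(b)}{(1+\eta)^2b^2},\ \frac{(1-\eta)h(2\eta,\beta)}\beta\Big\}.$$
There are $O(\log^2n)$ intervals and $V_n=n^{1-o(1)}$. A union bound therefore gives $\liminf\mathcal E_n(\varphi^*)/V_n\ge\rho(\eta)$. As $\eta\to0$, we have $h(2\eta,\beta)\to\beta$, so $\rho(\eta)\to1$ by (3). ∎

## 6 Discussion and Future Research

Theorems 2.5, 4.4 and 5.2 give the optimal Type-II error exponent, with known and with unknown intercept, for all alternatives satisfying (A). At a fixed $\alpha\in(0,1)$, the $O(\sqrt n)$ exponent of the CLS test can be raised to $(\alpha-1-\log\alpha)a(\beta)n^2$ and, to first order, no further. With an unknown intercept the limit is $\beta n$, whatever the value of $\alpha$. To first order, this is the cost of observing no immigrants at all, which is typical of a unit root process with a very small intercept.

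Uniformity of the level is used only in case (III) of Theorem 4.4, where the null intercept tends to zero. The bounds in cases (I) and (II) hold for every test that has level $\zeta$ at each fixed $b>0$. They therefore apply to any pointwise valid test based on a plug-in estimate. For $\gamma_n=n^s$ with $0<s<1$, not knowing the intercept leaves the optimal exponent asymptotically unchanged exactly when $s\le1/2-\beta$. For the value $\beta=0.269$ fitted by Barreto-Souza and Chan (2024), this threshold is $s=0.231$.

The results on exponents are asymptotic. The sequence $J_n$ is not explicit, so $\varphi^*$ shows that the bound is sharp but is not calibrated for practical use. We make no claim about optimality when $\gamma_n$ is bounded. The Poisson assumption is essential to the exact change of measure in Lemma 2.3. It would be of interest to find the corresponding exponents for negative binomial and higher-order models.
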